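# A Feldman–Hájek theorem for the Log-Hilbert-Schmidt distance between Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-invariant and Log-Hilbert-Schmidt distances between Gaussian processes depend on a regularization parameter $\gamma$. The first stays bounded as $\gamma\to0$ exactly when the two laws are equivalent. We ask when the second does. For covariance operators $P_i^{-\beta}$, with $P_i$ local of second order in dimension $d$, this happens if and only if the generalized fields with covariances $P_i^{-s}$ are equivalent for one, and then every, $s\in(0,d/2)$. The result follows from a sharp comparison of the two distances. For Gauss–Markov processes with the same innovation rate, the limiting distance is comparable to the $H^{1/2}$ norm of the logarithm of the variance ratio, whereas equivalence requires $H^1$. For these processes, and for all equivalent pairs, Gram matrices estimate the distance consistently, uniformly over $\gamma\ge0$.

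## 1 Introduction

This work is about the behaviour of the Log-Hilbert-Schmidt distance [14] between Gaussian processes when its regularization is removed. We determine which pairs remain at finite distance, and whether that distance can still be estimated.

Minh [12] proved that this distance and the affine-invariant distance [10] can be estimated from finite samples for each fixed $\gamma>0$. The bounds grow as powers of $1/\gamma$, while the experiments in [12] use $\gamma=10^{-9}$, mostly on Gauss–Markov processes. For equivalent Gaussian measures, the affine-invariant distance tends to a multiple of the Fisher–Rao distance as $\gamma\to0$ [13]. We have found no corresponding description for the Log-Hilbert-Schmidt distance.

The closest work is that of Bolin and Kirchner [4] on covariance operators of fractional order. Their Lemma 2.1 shows that equivalence passes from one power of two operators to all smaller powers. We show that locality lets it pass to larger powers, up to a critical one, starting from a condition on the logarithms alone. For arbitrary matrices, the best constant comparing the two distances depends on the condition numbers; see Sharon and Wendland [16].

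**Contributions of this work.**

1. For local covariance operators, we compare the two distances with the optimal dependence on $\gamma$ (Theorem 1). This gives a Feldman–Hájek theorem for the Log-Hilbert-Schmidt distance (Theorem 2).
2. We find all pairs at finite distance among uniformly elliptic Gauss–Markov processes (Theorem 3) and among Whittle–Matérn fields of a given order with measurable coefficients (Theorem 4).
3. We show that the estimator of [12] needs no regularization for equivalent processes, nor for Gauss–Markov processes at finite distance, even mutually singular ones (Theorem 5).

## 2 Distances between Gaussian processes at vanishing regularization

We work under the following assumptions.

- **A1** $(T,\rho)$ is a $\sigma$-compact metric space, and $\nu$ is a Borel probability measure with full support.
- **A2** $\xi^i\sim\mathrm{GP}(0,K^i)$, $i=1,2$, with $K^i$ bounded and continuous.
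- **A3** The integral operators $C_i$ with kernels $K^i$ are injective on $L^2(T,\nu)$.

For $\gamma,p>0$, put
$$D^\gamma_{\rm logHS}=\|\log(C_1+\gamma I)-\log(C_2+\gamma I)\|_{\rm HS},$$
$$D^\gamma_p=\frac1p\left\|\log\left[(C_1+\gamma I)^{-p/2}(C_2+\gamma I)^p(C_1+\gamma I)^{-p/2}\right]\right\|_{\rm HS}.$$
Thus $D_1^\gamma=D^\gamma_{\rm aiHS}$ is the affine-invariant distance of [12]. One always has
$$D^\gamma_{\rm logHS}\le D_p^\gamma.\tag{1}$$
This is the exponential metric increasing property [2, Theorem 6.1.4], which passes to operators by the finite-dimensional approximations in [12].

**Spectral representation.** Choose orthonormal eigenbases $C_1e_j=a_je_j$ and $C_2f_k=b_kf_k$. For $\gamma\ge0$, set
$$w_{jk}=\langle e_j,f_k\rangle^2,\qquad \theta^\gamma_{jk}=\log\frac{a_j+\gamma}{b_k+\gamma}.$$
We repeatedly use the standard identity
$$\langle e_j,(F(C_1)-F(C_2))f_k\rangle^2=w_{jk}\,(F(a_j)-F(b_k))^2.\tag{2}$$
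It gives $(D^\gamma_{\rm logHS})^2=\sum w_{jk}(\theta_{jk}^\gamma)^2$. Each $|\theta^\gamma_{jk}|$ increases as $\gamma$ decreases, so
$$D^0_{\rm logHS}:=\lim_{\gamma\to0}D^\gamma_{\rm logHS}=\Big(\sum_{j,k}w_{jk}\log^2\frac{a_j}{b_k}\Big)^{1/2}\in[0,\infty].$$

### 2.1 Background: equivalence of Gaussian measures

When $C_i^p$ is not trace class, $\mathcal N(0,C_i^p)$ denotes the law on $\mathbb R^{\mathbb N}$ of the coordinates of the generalized field in a fixed orthonormal basis. The Feldman–Hájek theorem [3] states that $\mathcal N(0,C_1^p)$ and $\mathcal N(0,C_2^p)$ are equivalent if $X=C_1^{-p/2}C_2^{p/2}$ is bounded and invertible and $XX^*-I$ is Hilbert-Schmidt. Otherwise they are mutually singular. We use it in the following form, where
$$J_p^\gamma=\sum_{j,k}4w_{jk}\sinh^2(p\theta^\gamma_{jk}/2).$$

**Lemma 1.** *For $\gamma>0$ we have $(pD_p^\gamma)^2\le J_p^\gamma\le4\sinh^2(pD^\gamma_p/2)$. Moreover,*
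$$\mathcal N(0,C_1^p)\sim\mathcal N(0,C_2^p)\iff J^0_p<\infty\iff\sup_{\gamma>0}D_p^\gamma<\infty .$$
*In that case $J_p^0/2$ is the sum of the two Kullback–Leibler divergences.*

## 3 Riemannian distances between local covariance operators

We call $C_1,C_2$ *local* if the following hold for some $d>0$, $\beta>d/2$ and $M\ge1$.

- **L1** Every ball of radius $r$ has measure at most $Mr^d$.
- **L2** $C_i=P_i^{-\beta}$, where $P_i\ge1/M$ is self-adjoint and $\|e^{-tP_i}\|_{L^1\to L^\infty}\le Mt^{-d/2}$ for $t>0$.
- **L3** $\langle\cos(t\sqrt{P_i})f,g\rangle=0$ whenever the supports of $f$ and $g$ are more than $M|t|$ apart.

By [6, Theorem 3.4], L3 is equivalent to the Davies–Gaffney estimate
$$|\langle e^{-tP_i}f,g\rangle|\le e^{-r^2/(4M^2t)}\|f\|\|g\|$$
for supports at distance $r$. These conditions hold for the usual uniformly elliptic operators of second order, without any smoothness of the coefficients. Put
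$$p_*=\frac d{2\beta},\qquad
\Lambda_p(\gamma)=\begin{cases}1,&p<p_*,\\ \sqrt{\log(1/\gamma)},&p=p_*,\\ \gamma^{-(p-p_*)/2},&p>p_*.\end{cases}$$

**Theorem 1 (Comparison of the two distances).** *Assume L1–L3. For $p>0$ there is $c=c(M,d,\beta,p)$ such that*
$$D^\gamma_{\rm logHS}\le D^\gamma_p\le c\,\Lambda_p(\gamma)\,D^\gamma_{\rm logHS},\qquad0<\gamma\le\tfrac12 .$$
*For every integer $d\ge1$, every $\beta>d/2$ and every $p>0$, the order of $\Lambda_p(\gamma)$ as $\gamma\to0$ cannot be improved.*

Without locality, Lemma 1 gives only a factor of order $\gamma^{-p/2}/\log(1/\gamma)$. With locality, the comparison is uniform in $\gamma$ for all $p<p_*$.

**Theorem 2 (Feldman–Hájek theorem for the Log-Hilbert-Schmidt distance).** *Assume L1–L3. The following are equivalent.*

1. *$D^0_{\rm logHS}<\infty$.*
2. *$\mathcal N(0,C_1^p)\sim\mathcal N(0,C_2^p)$ for some $p>0$.*
3. *$\mathcal N(0,C_1^p)\sim\mathcal N(0,C_2^p)$ for every $p\in(0,p_*)$.*

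In the examples below, $C_i^p$ is trace class exactly when $p>p_*$. The fields in the third condition are therefore random distributions. Neither locality nor the strict inequality $p<p_*$ can be dropped.

**Proposition 1.** *(i) There is a pair on the circle satisfying A1–A3 with $D^0_{\rm logHS}<\infty$ and $\mathcal N(0,C_1^p)\perp\mathcal N(0,C_2^p)$ for every $p>0$.*

*(ii) There is a local pair on $[0,1]$ with $D^0_{\rm logHS}<\infty$ and $\mathcal N(0,C_1^{p_*})\perp\mathcal N(0,C_2^{p_*})$.*

## 4 Gaussian processes at finite Log-Hilbert-Schmidt distance

### 4.1 Gauss–Markov processes

Let $T=[0,1]$ with Lebesgue measure. Let $\mathrm{GM}(M)$ be the class of kernels
$$K(x,y)=\sqrt{v(x)v(y)}\,\exp\Big(-\int_{x\wedge y}^{x\vee y}\frac{q(z)}{2v(z)}\,dz\Big),\tag{3}$$
where $v$ is continuous, $q$ is measurable, and both take values in $[1/M,M]$. Here $v$ is the variance and $q$ is the innovation rate: $\mathrm{Var}(\xi(x+h)\mid\xi(x))=q(x)h+o(h)$ for almost every $x$. The kernel $e^{-a|x-y|}$ has $v=1$ and $q=2a$. Write
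$$\|f\|^2_{H^{1/2}}=\|f\|^2_{L^2}+\int_0^1\!\!\int_0^1\frac{|f(x)-f(y)|^2}{|x-y|^2}\,dx\,dy .$$

**Theorem 3 (Log-Hilbert-Schmidt distance between Gauss–Markov processes).** *Let $K^1,K^2\in\mathrm{GM}(M)$ and $\eta=\log(v_2/v_1)$. Then $D^0_{\rm logHS}<\infty$ if and only if $q_1=q_2$ almost everywhere and $\eta\in H^{1/2}$. In that case, with $c=c(M)$,*
$$c^{-1}\|\eta\|_{H^{1/2}}\le D^0_{\rm logHS}\le c\,\|\eta\|_{H^{1/2}} .$$

The laws themselves are equivalent if and only if $q_1=q_2$ and $\eta\in H^1$. Criteria of this kind go back to Varberg and Shepp [19, 18], and we include the short verification. For example, take $q_1=q_2=2$, $v_1=1$ and $v_2(x)=1+\sqrt x$. A single path distinguishes these two processes with certainty, yet their Log-Hilbert-Schmidt distance stays bounded as $\gamma\to0$.

**Corollary 1 (Time changes of Brownian motion).** *Let $W$ be Brownian motion, and let $\phi\in C^1[0,1]$ with $\phi,\phi'>0$. The processes $W(1+x)$ and $W(\phi(x))/\sqrt{\phi'(x)}$ satisfy $D^0_{\rm logHS}<\infty$ if and only if $\log\phi'\in H^{1/2}$.*

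Indeed, the second process has $q=1$ and $v=\phi/\phi'$. On the circle, the condition $\log\phi'\in H^{1/2}$ characterizes Weil–Petersson homeomorphisms [17]. The same class governs the equivalence of a log-correlated field with its pullback [9].

### 4.2 Whittle–Matérn fields

Let $T\subset\mathbb R^d$ be a bounded domain with normalized Lebesgue measure. Let $C_i=P_i^{-\beta}$ with $\beta>d/2$, where
$$P_i=-\nabla\cdot\mathbf A_i\nabla+\kappa_i^2$$
has Dirichlet boundary conditions. The coefficients are bounded and measurable, and $\mathbf A_i$ is symmetric and uniformly elliptic.

**Theorem 4 (Log-Hilbert-Schmidt distance between Whittle–Matérn fields).** *For $d\le3$, $D^0_{\rm logHS}<\infty$ if and only if $\mathbf A_1=\mathbf A_2$ almost everywhere. For $d\ge4$, it is finite if and only if $P_1=P_2$.*

For smooth coefficients, equivalence of the laws has the same critical dimension, but for large $\beta$ it also imposes boundary conditions on $\kappa_2^2-\kappa_1^2$ [4]. These are absent here.

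## 5 Estimation of the distance without regularization

Let $\mathbf X=(x_j)_{j=1}^m$ be sampled independently from $\nu$, and let $K^i[\mathbf X]$ be the Gram matrices. The estimator of [12] is
$$\hat D_m^\gamma=\left\|\log\left(\gamma I+\tfrac1mK^1[\mathbf X]\right)-\log\left(\gamma I+\tfrac1mK^2[\mathbf X]\right)\right\|_F .$$
Let $\hat D^0_m$ be its limit as $\gamma\to0$. For invertible Gram matrices, this is $\|\log K^1[\mathbf X]-\log K^2[\mathbf X]\|_F$.

**Theorem 5 (Estimation from finite covariance matrices).** *Assume A1–A3, and let $m\to\infty$.*

*(i) If $D^0_{\rm logHS}=\infty$, then $\hat D_m^{\gamma_m}\to\infty$ almost surely for every sequence $\gamma_m\to0$.*

*(ii) If the two laws are equivalent, then $\sup_{\gamma\ge0}|\hat D_m^\gamma-D^\gamma_{\rm logHS}|\to0$ almost surely and in mean square.*

*(iii) If $K^1,K^2\in\mathrm{GM}(M)$ and $D^0_{\rm logHS}<\infty$, then this supremum tends to zero in mean square, whether or not the laws are equivalent.*

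**Corollary 2 (Estimation from finite samples).** *Replace each $K^i[\mathbf X]$ by the sample covariance matrix of $N$ independent paths. If $N/m^2\to\infty$, the conclusions of (ii) and (iii) hold in probability.*

We do not obtain rates of convergence. Among singular pairs, uniform consistency is proved only for the Gauss–Markov class.

## 6 Proofs of main results

The constants implicit in $\lesssim$ and $\asymp$ depend only on $M,d,\beta,p$, except in Section 6.2, where they may depend on the two operators. Let $r_j=a_j^{-1/(2\beta)}$ and $s_k=b_k^{-1/(2\beta)}$ be the eigenvalues of $\sqrt{P_1}$ and $\sqrt{P_2}$.

### 6.1 Proofs for local covariance operators

**Proof of Lemma 1.** Put $X_\gamma=(C_1+\gamma I)^{-p/2}(C_2+\gamma I)^{p/2}$. Whenever $X_\gamma$ is bounded and invertible, including at $\gamma=0$, computing entries in the two eigenbases gives
$$J_p^\gamma=\|X_\gamma-(X_\gamma^*)^{-1}\|^2_{\rm HS}.\tag{4}$$
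When finite, this equals $\sum_n4\sinh^2(\tau_n/2)$, where $e^{\tau_n}$ are the eigenvalues of $X_\gamma X_\gamma^*$. For $\gamma>0$ we also have $(pD_p^\gamma)^2=\sum\tau_n^2$. The two inequalities follow because $4\sinh^2(\sqrt t/2)$ is superadditive and at least $t$.

By monotone convergence, $D^\gamma_p$ is therefore bounded exactly when $J_p^0<\infty$. In that case $(C_1+\gamma I)^p$ and $(C_2+\gamma I)^p$ are comparable as quadratic forms, uniformly in $\gamma$. Hence $X_0$ is bounded and invertible, and (4) gives the Feldman–Hájek condition. The converse also follows from (4). Finally, $\frac12\sum(e^{\tau_n}+e^{-\tau_n}-2)$ is the usual expression for the sum of the two divergences. ∎

The main step is the next lemma. It bounds an exponential tail of the weights $w_{jk}$ by their second moment. We localize functions of $\sqrt{P_i}$ through the wave equation, a method due to Cheeger, Gromov and Taylor [5].

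Fix an even probability density $\varphi\in C_c^\infty(-1,1)$ and let $F(x)=\int\varphi(t)\cos(tx)\,dt$. Then $F$ is a Schwartz function, $F(0)=1$, and $\sup_{x\ge1}|F(x)|<1$. Choose $\delta_0>0$ with $\min_{[0,\delta_0]}F>\sup_{x\ge1}|F(x)|$. Put
$$E_R=F(\sqrt{P_1}/R)-F(\sqrt{P_2}/R),\qquad R_\gamma=\gamma^{-1/(2\beta)},\qquad R_0=\infty .$$

**Lemma 2.** *Assume L1–L3 and let $\gamma\ge0$. Then*
$$\sum_{r_j\ge R,\ s_k\le s}w_{jk}\lesssim(s/R)^d\,\|E_R\|^2_{\rm HS}\qquad(0<s\le\delta_0R),\tag{5}$$
$$\int_0^{R_\gamma}\|E_R\|^2_{\rm HS}\frac{dR}R\lesssim(D^\gamma_{\rm logHS})^2,\tag{6}$$
$$\sum_{|\theta^\gamma_{jk}|\ge t}w_{jk}\lesssim e^{-p_*t}(D^\gamma_{\rm logHS})^2\qquad(t\ge1).\tag{7}$$

*Proof.* The operator $E_R$ is Hilbert-Schmidt, since $F$ decays rapidly and $C_i$ is trace class. By L3, its kernel vanishes almost everywhere on $\{\rho(x,y)>M/R\}$. By L1 and Cauchy–Schwarz, the function $g_x=E_R(x,\cdot)$ satisfies $\|g_x\|_{L^1}^2\lesssim R^{-d}\|g_x\|^2_{L^2}$. By L2,
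$$\sum_{s_k\le s}\langle g_x,f_k\rangle^2\le e\,\langle g_x,e^{-P_2/s^2}g_x\rangle\lesssim s^d\|g_x\|^2_{L^1}\lesssim(s/R)^d\|g_x\|_{L^2}^2 .$$
Integrating in $x$ and using (2), we get
$$\sum_j\sum_{s_k\le s}w_{jk}\,\big(F(r_j/R)-F(s_k/R)\big)^2\lesssim(s/R)^d\|E_R\|_{\rm HS}^2.$$
The squared difference is bounded below when $r_j\ge R$ and $s_k\le\delta_0R$. This proves (5).

Next let $\ell(r)=\log(r^{-2\beta}+\gamma)$, so that $r|\ell'(r)|=2\beta/(1+(r/R_\gamma)^{2\beta})$. The rapid decay of $F'$ gives
$$\int_0^{R_\gamma}|\partial_rF(r/R)|^2\frac{dR}R=\frac1{r^2}\int_{r/R_\gamma}^\infty tF'(t)^2\,dt\lesssim\ell'(r)^2 .$$
Since $\ell$ is monotone, Minkowski's inequality yields
$$\int_0^{R_\gamma}\big(F(r_j/R)-F(s_k/R)\big)^2\frac{dR}R\lesssim(\ell(r_j)-\ell(s_k))^2=(\theta_{jk}^\gamma)^2.$$
Summing against $w_{jk}$ proves (6).

For (7), Chebyshev's inequality handles bounded $t$. So let $t$ be large enough that $\delta=e\,(e^t-1)^{-1/(2\beta)}\le\delta_0$. Put $s=\delta R$ in (5) and integrate against $dR/R$ on $(0,R_\gamma)$. By (6), the result is $\lesssim\delta^d(D^\gamma_{\rm logHS})^2$.

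In this integral, the pair $(j,k)$ is counted for $s_k/\delta\le R\le\min(r_j,R_\gamma)$. If $\theta^\gamma_{jk}\le-t$, then $b_k\ge(e^t-1)\max(a_j,\gamma)$, so this interval has logarithmic length at least $1$. Since $\delta^d\asymp e^{-p_*t}$, the negative tail satisfies (7). Exchanging $C_1$ and $C_2$ bounds the positive tail. ∎

**Proof of Theorem 1.** The lower bound is (1). Since $|\theta^\gamma_{jk}|\le\Theta:=\log(1+M^\beta/\gamma)$, splitting according to the integer part of $|\theta^\gamma_{jk}|$ and applying (7) gives
$$J_p^\gamma\lesssim\Big(1+\sum_{1\le n\le\Theta}e^{(p-p_*)n}\Big)(D^\gamma_{\rm logHS})^2\lesssim\Lambda_p(\gamma)^2(D^\gamma_{\rm logHS})^2 .$$
Lemma 1 now gives the upper bound.

It remains to prove optimality for $p\ge p_*$. On $(\mathbb R/2\pi\mathbb Z)^d$, take
$$P_1=1-\Delta,\qquad P_2=P_1+\varepsilon\cos(nx_1),\qquad n=\lceil R_\gamma\rceil,\quad|\varepsilon|\le\tfrac12 .$$
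These satisfy L1–L3 with $M=M(d)$, by heat kernel domination and [6, Theorems 3.3 and 3.4]. For $k\in\mathbb Z^d$, put
$$\lambda_k=1+|k|^2,\qquad k'=k+(n,0,\dots,0),\qquad\vartheta_k=\log\frac{\lambda_k^{-\beta}+\gamma}{\lambda_{k'}^{-\beta}+\gamma}.$$
The map $\varepsilon\mapsto C_2$ is differentiable in Hilbert-Schmidt norm, by Duhamel's formula in $C_2=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-tP_2}dt$. Derivatives of operator functions are given by divided differences. Hence, as $\varepsilon\to0$,
$$\frac{2(D^\gamma_{\rm logHS})^2}{\varepsilon^2}\to S_0=\sum_k\frac{\vartheta_k^2}{(\lambda_{k'}-\lambda_k)^2},\qquad
\frac{2(pD_p^\gamma)^2}{\varepsilon^2}\to S_p=\sum_k\frac{4\sinh^2(p\vartheta_k/2)}{(\lambda_{k'}-\lambda_k)^2},$$
with the quotients defined by continuity when $\lambda_k=\lambda_{k'}$.

For $|k|>3n$, the terms of $S_0$ are $\lesssim n^{4\beta}|k|^{-4-4\beta}$. For $|k|\le3n$, we have $\max(\lambda_k,\lambda_{k'})\asymp n^2$, and the terms are $\lesssim n^{-4}(1+|\log(\lambda_k/\lambda_{k'})|)^2$. Summing gives $S_0\lesssim n^{d-4}$.

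For $|k|\le c'n$, with $c'$ small and $n$ large, we have $\vartheta_k\ge1$ and $e^{\vartheta_k}\gtrsim(n^2/\lambda_k)^\beta$. Therefore
$$S_p\gtrsim n^{2p\beta-4}\sum_{|k|\le c'n}\lambda_k^{-p\beta}\gtrsim n^{d-4}\Lambda_p(\gamma)^2 .\qquad∎$$

**Proof of Theorem 2.** Theorem 1 and Lemma 1 give $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. Lemma 1 and (1) give $2\Rightarrow1$. ∎

### 6.2 Proofs for elliptic operators

The next lemma serves both families of Section 4. Let $T\subset\mathbb R^d$, and let $P_i$ have the closed quadratic form
$$\mathcal E_i(\alpha_ig)=\int_T\alpha_i^2\,(\nabla g\cdot\mathbf A_i\nabla g+\kappa_i^2g^2)\,dx+\text{a nonnegative boundary term}.$$
Here $\alpha_i\asymp1$ is continuous, $\mathbf A_i$ and $\kappa_i$ are as in Section 4.2, and $g$ ranges over $H^1_0$ or $H^1$.

**Lemma 3.** *If $D^0_{\rm logHS}<\infty$, then $\mathbf A_1=\mathbf A_2$ almost everywhere.*

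*Proof.* Let $x_0$ be an interior Lebesgue point of both coefficients. Define $S_\varepsilon:L^2(\mathbb R^d)\to L^2(T,dx)$ by $S_\varepsilon\chi(x)=\varepsilon^{-d/2}\chi((x-x_0)/\varepsilon)$. Dropping the index $i$, we claim that
$$S_\varepsilon^*(I+\varepsilon^2P)^{-1}S_\varepsilon\to(1-\nabla\cdot\mathbf A(x_0)\nabla)^{-1}\quad\text{strongly as }\varepsilon\to0.\tag{8}$$
Take $\chi\in C_c^\infty(\mathbb R^d)$ and $\psi=\chi-\nabla\cdot\mathbf A(x_0)\nabla\chi$. For $\alpha\zeta$ in the form domain and small $\varepsilon$,
$$\langle\alpha S_\varepsilon(\chi-\psi),\alpha\zeta\rangle+\varepsilon^2\mathcal E(\alpha S_\varepsilon\chi,\alpha\zeta)
=\int\alpha^2\big[\zeta S_\varepsilon(\chi-\psi)+\varepsilon\nabla\zeta\cdot\mathbf A\,S_\varepsilon\nabla\chi+\varepsilon^2\kappa^2\zeta S_\varepsilon\chi\big].$$
Replacing $\alpha,\mathbf A,\kappa$ by $\alpha(x_0),\mathbf A(x_0),0$ makes the integral vanish, by integration by parts. By the choice of $x_0$, the integral is therefore $o(1)(\|\zeta\|+\varepsilon\|\nabla\zeta\|)$, uniformly in $\zeta$.

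Now choose $\alpha\zeta=\alpha S_\varepsilon\chi-(I+\varepsilon^2P)^{-1}\alpha S_\varepsilon\psi$. The left side becomes $\|\alpha\zeta\|^2+\varepsilon^2\mathcal E(\alpha\zeta)$, so $\|\zeta\|\to0$. As $\alpha$ is continuous, (8) holds on $\psi$. Such functions $\psi$ are dense and the operators are contractions, which proves (8).

By (2) and dominated convergence, with majorant $w_{jk}(\theta^0_{jk}/\beta)^2$,
$$\|(I+\varepsilon^2P_1)^{-1}-(I+\varepsilon^2P_2)^{-1}\|_{\rm HS}\to0 .$$
The two limits in (8) therefore agree, and $\mathbf A_1(x_0)=\mathbf A_2(x_0)$. ∎

**Proof of Theorem 4.** By Lemma 3, we may assume $\mathbf A_1=\mathbf A_2$. Put $Z=\kappa_2^2-\kappa_1^2$, so that $w_{jk}(r_j^2-s_k^2)^2=\langle e_j,Zf_k\rangle^2$. The logarithmic mean of $r_j^2$ and $s_k^2$ lies between $r_js_k$ and $r_j^2+s_k^2$. Thus
$$\int_0^\infty t\,\mathrm{tr}(e^{-tP_1}Ze^{-tP_2}Z)\,dt\le\beta^{-2}(D^0_{\rm logHS})^2\le\|P_1^{-1/2}ZP_2^{-1/2}\|^2_{\rm HS}.$$
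The $j$th eigenvalue of $P_i$ is $\gtrsim j^{2/d}$. For $d\le3$, $P_i^{-1/2}$ therefore belongs to the Schatten class of order $4$, and the right side is finite.

Let $d\ge4$ and $Z\ne0$. In terms of the heat kernels $k_t^i$, the trace equals
$$\iint k^1_tk^2_t\,Z(x)^2\,dx\,dy-\frac12\iint k^1_tk^2_t\,(Z(x)-Z(y))^2\,dx\,dy .$$
Aronson's bounds [1] give $k_t^i(x,y)\lesssim t^{-d/2}e^{-c|x-y|^2/t}$, and $k_t^i(x,x)\gtrsim t^{-d/2}$ on compact subsets of $T$ for small $t$. The upper bound and the continuity of translations in $L^2$ show that the second term is $o(t^{-d/2})$. Since $k^2_t\ge e^{-t\|Z\|_\infty}k_t^1$, the first term is at least
$$e^{-t\|Z\|_\infty}\int k^1_{2t}(x,x)Z(x)^2\,dx\gtrsim t^{-d/2}.$$
As $\int_0^1t^{1-d/2}dt=\infty$, the distance is infinite. ∎

### 6.3 Proofs for Gauss–Markov processes

For a kernel (3), put $\phi(x)=\exp\int_0^xq/v$ and $\alpha=\sqrt{v/\phi}$. This gives Doob's representation [8]:
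$$K(x,y)=\alpha(x)\alpha(y)\,\phi(x\wedge y),\qquad\phi(0)=1,\qquad\phi'=q/\alpha^2 .$$
Hence $P=C^{-1}$ has the form
$$\mathcal E(\alpha g)=g(0)^2+\int_0^1\alpha^2q^{-1}g'^2\asymp\|g\|^2_{H^1}.$$
Interpolation between $L^2$ and the form domain gives
$$\mathrm{Dom}(P^{1/4})=\alpha H^{1/2},\qquad\|P^{1/4}f\|\asymp\|f/\alpha\|_{H^{1/2}}.\tag{9}$$

These operators are local with $d=\beta=1$, after enlarging $M$. Indeed, $\|f\|^2_\infty\lesssim\|f\|\,\mathcal E(f)^{1/2}$ gives $\|e^{-tP}\|_{L^2\to L^\infty}\lesssim t^{-1/4}$, and hence L2. For Lipschitz $\psi$,
$$\mathcal E(e^\psi f,e^{-\psi}f)=\mathcal E(f)-\int\psi'^2f^2/q\ge-M\|\psi'\|_\infty^2\|f\|^2.$$
As in Davies' method [7], this gives $\|e^\psi e^{-tP}e^{-\psi}\|\le e^{Mt\|\psi'\|^2_\infty}$. The Davies–Gaffney estimate and L3 follow.

When $q_1=q_2=q$, we write
$$u=\log\frac{\alpha_2}{\alpha_1}=\frac\eta2-\frac12\int_0^xq\Big(\frac1{v_2}-\frac1{v_1}\Big),\qquad\text{so that}\quad\|u\|_{H^{1/2}}\lesssim\|\eta\|_{H^{1/2}}.\tag{10}$$

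**Proof of Theorem 3: necessity and the lower bound.** Suppose that $D=D^0_{\rm logHS}<\infty$. Lemma 3 gives $q_1=q_2=q$. We first show that
$$\|P_1^{1/4}(C_2-C_1)\|^2_{\rm HS}=\sum_{j,k}w_{jk}\,r_j\,(r_j^{-2}-s_k^{-2})^2\lesssim D^2.\tag{11}$$
If $r_j\le es_k/\delta_0$, the summand is $\lesssim w_{jk}r_j^{-3}(\theta^0_{jk})^2$, and these terms sum to $\lesssim D^2$. For the other terms, (5) with $s=s_k$ and (6) give, for each $k$,
$$\sum_{j:\,r_j>es_k/\delta_0}w_{jk}r_j\lesssim\int_{s_k/\delta_0}^\infty\sum_{j:\,r_j\ge R}w_{jk}\,dR\lesssim s_kD^2 .$$
Their total contribution is thus $\lesssim D^2\sum_ks_k^{-3}\lesssim D^2\,\mathrm{tr}\,C_2$. This proves (11).

By (9) and (11),
$$\int_0^1\|(K^2-K^1)(\cdot,y)/\alpha_1\|^2_{H^{1/2}}\,dy\lesssim D^2.$$
The function $K^1(\cdot,y)/\alpha_1$ is Lipschitz and bounded below, uniformly in $y$, and $K^2/K^1\asymp1$. Hence $\Phi=\log(K^2/K^1)$ satisfies $\int\|\Phi(\cdot,y)\|^2_{H^{1/2}}dy\lesssim D^2$. By (3),
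$$2\Phi(x,y)=\eta(x)+\eta(y)-\int_{x\wedge y}^{x\vee y}q\Big(\frac1{v_2}-\frac1{v_1}\Big).$$
The last term has $H^1$ norm $\lesssim\|\eta\|_{L^2}$ as a function of $x$. Therefore
$$\|\eta\|_{H^{1/2}}\lesssim D+\|\eta\|_{L^2}<\infty .$$

To remove the $L^2$ term, note that $\eta(z)=\Phi(x,z)+\Phi(z,y)-\Phi(x,y)$ for $x<z<y$. Averaging over $x<\varepsilon$ and $y>1-\varepsilon$ gives $\|\eta\|_{L^2(\varepsilon,1-\varepsilon)}\lesssim D/\varepsilon$. On the two remaining intervals, the embedding $H^{1/2}\subset L^4$ bounds the $L^2$ norm by a multiple of $\varepsilon^{1/4}\|\eta\|_{H^{1/2}}$. A small $\varepsilon=\varepsilon(M)$ now gives $\|\eta\|_{H^{1/2}}\lesssim D$. ∎

We prove the upper bound for the operators and the Gram matrices together.

**Proposition 2.** *Let $K^1,K^2\in\mathrm{GM}(M)$ with $q_1=q_2$. For every $m\ge2$,*
$$(D^0_{\rm logHS})^2+\mathbb E(\hat D^0_m)^2\lesssim\|\eta\|^2_{H^{1/2}} .$$

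*Proof.* Let $\sigma$ be either Lebesgue measure on $[0,1]$ or the empirical measure $\nu_m$. On $L^2(\nu_m)$, the integral operator with kernel $K^i$ is $K^i[\mathbf X]/m$. We reduce the estimate to commutators of $u$ with kernels of size $1/|x-y|$. The $H^{1/2}$ norm then arises as it does for Hankel operators [15].

*Step 1: differentiation along a path.* Extend $\alpha_1$ and $q$ by $1$, and $u$ by $0$, to $[-1,0)$. For $\tau\in[0,1]$, put $\alpha=\alpha_1e^{\tau u}$ and $\phi(x)=\int_{-1}^xq/\alpha^2$. Let $V:L^2(-1,1)\to L^2(\sigma)$ have kernel
$$V(x,y)=\alpha(x)\,\mathbf 1_{y<x}\,\sqrt{q(y)}/\alpha(y).$$
Then $B=VV^*$ is injective and has kernel $\alpha(x)\alpha(y)\phi(x\wedge y)$. This is $K^1$ at $\tau=0$ and $K^2$ at $\tau=1$. Moreover,
$$\partial_\tau B=uB+Bu-2VuV^*.$$

Write $V=B^{1/2}U$ with $UU^*=I$. In an eigenbasis of $B$, with eigenvalues $t_j^2$,
$$(\partial_\tau B)_{jk}=(t_j-t_k)^2u_{jk}+2t_jt_k\,(u-UuU^*)_{jk}.$$
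The entries of $\partial_\tau\log(B+\gamma I)$ are these numbers multiplied by
$$\frac{\log(t_j^2+\gamma)-\log(t_k^2+\gamma)}{t_j^2-t_k^2}\le\frac{\log t_j^2-\log t_k^2}{t_j^2-t_k^2}\le\frac1{t_jt_k}.$$
Their absolute values are thus at most $|\log(t_j^2/t_k^2)|\,|u_{jk}|+2|(u-UuU^*)_{jk}|$. Since $u-UuU^*=(uU-Uu)U^*$, Fatou's lemma gives
$$\sup_{\gamma>0}\|\partial_\tau\log(B+\gamma I)\|_{\rm HS}\le\liminf_{n\to\infty}\|[\log(I+nB),u]\|_{\rm HS}+2\|uU-Uu\|_{\rm HS}.$$

Put $G_\lambda=B(I+\lambda B)^{-1}$ and $Q_\lambda=(I+\lambda B)^{-1}V$. Then
$$\log(I+nB)=\int_0^nG_\lambda\,d\lambda,\qquad U=\frac1\pi\int_0^\infty Q_\lambda\,\frac{d\lambda}{\sqrt\lambda},$$
where the second integral converges strongly. Define
$$\mathcal G(x,y)=\int_0^\infty|G_\lambda(x,y)|\,d\lambda,\qquad\mathcal Q(x,y)=\int_0^\infty|Q_\lambda(x,y)|\,\frac{d\lambda}{\sqrt\lambda}.$$
By lower semicontinuity of the Hilbert-Schmidt norm,
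$$\sup_{\gamma>0}\|\partial_\tau\log(B+\gamma I)\|^2_{\rm HS}\lesssim\iint\mathcal G^2\,(u(x)-u(y))^2\,\sigma(dx)\sigma(dy)+\iint\mathcal Q^2\,(u(x)-u(y))^2\,\sigma(dx)\,dy.\tag{12}$$

*Step 2: bounds for the kernels.* Fix $x\in[0,1]$ and put $\mu=\alpha^2\sigma$. Let $g$ minimize
$$\int_{-1}^1g'^2/\phi'+\lambda\int g^2\,d\mu-2g(x)$$
over $g\in H^1(-1,1)$ with $g(-1)=0$. Comparison with $|g|$ shows that $g\ge0$. The Euler–Lagrange equation is
$$h(y):=\frac{g'(y)}{\phi'(y)}=\mathbf 1_{y<x}-\lambda\int_{(y,1]}g\,d\mu .$$
Integrating gives $g(y)+\lambda\int\phi(y\wedge z)g(z)\,\mu(dz)=\phi(x\wedge y)$. Together with $Q_\lambda=V-\lambda G_\lambda V$, this identifies the kernels:
$$G_\lambda(x,y)=\alpha(x)\alpha(y)g(y),\qquad Q_\lambda(x,y)=\alpha(x)\sqrt{q(y)}\,h(y)/\alpha(y).$$

On $(-1,0)$ we have $h=1-\lambda\int g\,d\mu=g(0)\ge0$. It follows that
$$\lambda\int g\,d\mu\le1,\qquad|h|\le1,\tag{13}$$
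and that both $g$ and $|h|$ are nonincreasing as $y$ moves away from $x$. In particular, $g$ has Lipschitz constant $\lesssim1$. By (13),
$$g(x)\lesssim\Gamma_\lambda(x):=\min\Big\{1,\ \inf_{I\ni x}\Big(|I|+\frac1{\lambda\sigma(I)}\Big)\Big\},$$
where $I$ ranges over intervals in $[0,1]$.

For $y\in[0,1]$, let $I_x$ and $I_y$ be the closed halves of the segment between $x$ and $y$ that contain $x$ and $y$, respectively. We claim that
$$\begin{aligned}
|G_\lambda(x,y)|&\lesssim\Gamma_\lambda(x)\min\Big\{1,\frac1{\lambda|x-y|\sigma(I_y)}\Big\},&&y>x,\\
|Q_\lambda(x,y)|&\lesssim\min\Big\{1,\frac1{\lambda|x-y|\sigma(I_x)}\Big\},&&y\ge0,\\
|Q_\lambda(x,y)|&\lesssim\min\Big\{\Gamma_\lambda(x),\frac1{\lambda\sigma([0,x])}\Big\},&&y<0 .
\end{aligned}\tag{14}$$
For the first bound, $|h|\ge\lambda g(y)\mu(I_y)$ on the interior of $I_x$. Thus $g(x)\gtrsim\lambda|x-y|\sigma(I_y)g(y)$, and also $g(x)\ge g(y)$. For the second, the monotonicity of $|h|$ gives $g\gtrsim|x-y||h(y)|$ on $I_x$, and we apply (13). For the third, $h(y)=g(0)\le g$ on $[0,x]$, and we apply (13) again.

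*Step 3: integration.* For Lebesgue measure, $\sigma(I)=|I|$. For $\sigma=\nu_m$, the expectation of (12) is computed by conditioning on $x_1=x$, $x_2=y$ in the first term, and on $x_1=x$ in the second. Every interval $I$ in (14) then contains a conditioned point. Hence $m\nu_m(I)\ge1+Y$ with $Y\sim\mathrm{Bin}(m-2,|I|)$, and
$$\mathbb E(1+Y)^{-4}\le24\,\mathbb E\prod_{l=1}^4\frac1{Y+l}\le\frac{24}{((m-1)|I|)^4}.$$
In both cases, $1/\sigma(I)$ has conditional $L^4$ norm $\lesssim1/|I|$. Choosing $|I|=\lambda^{-1/2}$ for $\lambda\ge1$ shows that $\Gamma_\lambda(x)$ has conditional $L^4$ norm $\lesssim\min(1,\lambda^{-1/2})$.

We now use the Hölder and Minkowski inequalities, and the symmetry of $G_\lambda$. For $y\ge0$, both $\mathcal G(x,y)$ and $\mathcal Q(x,y)$ have conditional $L^2$ norm
$$\lesssim\int_0^\infty\min\Big\{1,\frac1{\lambda|x-y|^2}\Big\}\frac{d\lambda}{\sqrt\lambda}=\frac4{|x-y|}.$$
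For $y<0$, that of $\mathcal Q(x,y)$ is
$$\lesssim\int_0^\infty\min\Big\{1,\frac1{\sqrt\lambda},\frac1{\lambda x}\Big\}\frac{d\lambda}{\sqrt\lambda}=4+2|\log x| .$$
The expectation of (12) is therefore
$$\lesssim\int_0^1\!\!\int_0^1\frac{(u(x)-u(y))^2}{|x-y|^2}\,dx\,dy+\int_0^1u(x)^2(1+|\log x|)^2\,dx\lesssim\|u\|_{H^{1/2}}^2,$$
where we used $H^{1/2}\subset L^4$. Integrate over $\tau\in[0,1]$ and apply (10). This proves the proposition and completes the proof of Theorem 3. ∎

**The criterion for equivalence.** Equivalent laws have $D^0_{\rm logHS}<\infty$, and hence $q_1=q_2$. They also have the same Cameron–Martin space, so $\alpha_2\in\alpha_1H^1$ and $\eta\in H^1$. Conversely, if $q_1=q_2$ and $\eta\in H^1$, then $u\in H^1$, the form domains agree, and
$$\mathcal E_2(\alpha_1g)=e^{-2u(0)}g(0)^2+\int_0^1\alpha_1^2q^{-1}(g'-u'g)^2 .$$
The maps $g\mapsto g(0)$ and $g\mapsto u'g\in L^2$ are Hilbert-Schmidt on $H^1$. Thus $\mathcal E_2-\mathcal E_1$ is a Hilbert-Schmidt form, and the Feldman–Hájek theorem applies.

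### 6.4 Proofs for the estimation of the distance

**Proof of Theorem 5.** Define a finite measure on a compact square by
$$\pi=\sum_{j,k}w_{jk}(a_j-b_k)^2\,\delta_{(a_j,b_k)},$$
and define $\pi_m$ in the same way from the matrices $K^i[\mathbf X]/m$. By (2), for integers $r,s\ge0$,
$$\int a^rb^s\,d\pi=\mathrm{tr}\,[C_1^r(C_1-C_2)C_2^s(C_1-C_2)].$$
This is the integral of a bounded continuous function against $\nu^{\otimes(r+s+2)}$. The corresponding moment of $\pi_m$ is the integral of the same function against $\nu_m^{\otimes(r+s+2)}$. Almost surely $\nu_m\to\nu$ weakly, so all moments converge and $\pi_m\to\pi$ weakly.

For $\gamma>0$, both $(D^\gamma_{\rm logHS})^2$ and $J_1^\gamma$ are integrals of continuous functions against $\pi$. With hats denoting the matrix versions, we obtain, almost surely,
$$\hat D_m^\gamma\to D^\gamma_{\rm logHS},\qquad\hat J_m^\gamma\to J_1^\gamma\qquad\text{for all }\gamma>0.\tag{15}$$
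Monotonicity in $\gamma$ now proves (i), and shows that $\liminf\hat D^0_m\ge D^0_{\rm logHS}$.

(ii) Lemma 1 and the data processing inequality give $\hat J_m^0\le J_1^0<\infty$. To apply that inequality to point values, approximate them by averages over small balls and use the lower semicontinuity of the Kullback–Leibler divergence. If the Gram matrices are singular, they have the same range, and we work on it.

The function $4\sinh^2(\theta/2)-\theta^2$ increases with $|\theta|$. Consequently, for every $\gamma>0$,
$$\hat J^0_m-(\hat D^0_m)^2\ge\hat J^\gamma_m-(\hat D_m^\gamma)^2 .$$
With (15), this gives
$$\limsup_{m\to\infty}(\hat D^0_m)^2\le J_1^0-J_1^\gamma+(D^\gamma_{\rm logHS})^2.$$
Letting $\gamma\to0$ proves $\hat D_m^0\to D^0_{\rm logHS}$.

The monotone functions $\gamma\mapsto\hat D_m^\gamma$ thus converge pointwise on $[0,\infty]$ to a continuous limit, so they converge uniformly. Convergence in mean square follows from the deterministic bound $(\hat D_m^0)^2\le J_1^0$.

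(iii) By Theorem 3, $q_1=q_2$ and $\eta\in H^{1/2}$. By reflection and mollification, choose a smooth $\tilde\eta$ with $\|\tilde\eta\|_\infty\le\|\eta\|_\infty$ and $\|\eta-\tilde\eta\|_{H^{1/2}}\le\varepsilon$. Let $K^3\in\mathrm{GM}(M^3)$ have variance $v_1e^{\tilde\eta}$ and innovation rate $q_1$. Its law is equivalent to that of $\xi^1$, so (ii) applies to $(K^1,K^3)$.

By the triangle inequality, the uniform error for $(K^1,K^2)$ exceeds that for $(K^1,K^3)$ by at most
$$\hat D^0_m(K^2,K^3)+D^0_{\rm logHS}(K^2,K^3).$$
By Proposition 2, this has $L^2$ norm $\lesssim\varepsilon$, uniformly in $m$. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Corollary 2.** On the range of $\Sigma=K^i[\mathbf X]$, the sample covariance is $\hat\Sigma=\Sigma^{1/2}Y\Sigma^{1/2}$. Here $Y$ is a normalized Wishart matrix with $\mathbb E\|Y-I\|_F^2\le m(m+1)/N$. By monotonicity in $\gamma$ and (1),
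$$\sup_{\gamma>0}\|\log(\gamma I+\hat\Sigma/m)-\log(\gamma I+\Sigma/m)\|_F\le\|\log Y\|_F,$$
and the right side tends to zero in probability. The triangle inequality completes the proof. ∎

### 6.5 Proofs for the counterexamples

**Proof of Proposition 1.** (i) On the circle, let $C_1=(1-\Delta)^{-1}$. Let $g$ be the unit vector proportional to $\sum_{n\ge1}n^{-2}\cos(2^nx)$. Put $O=I-2g\otimes g$ and $C_2=OC_1O$. The kernel of $C_2$ is continuous, and
$$D^\gamma_{\rm logHS}=\|[O,\log(C_1+\gamma I)]\|_{\rm HS}\le4\|\log(C_1+\gamma I)g\| .$$
This is bounded as $\gamma\to0$, because $\sum n^{-4}\log^2(1+4^n)<\infty$.

The function $O\cos(2x)$ is an eigenvector of $C_2$, so it lies in the range of every $C_2^{p/2}$. It lies in no Sobolev space $H^p=\mathrm{range}(C_1^{p/2})$ with $p>0$. The measures are therefore singular for every $p>0$.

(ii) Some function $h\in C[0,1]\cap H^{1/2}$ fails to multiply $H^{1/2}$ into itself. Otherwise, the closed graph theorem and uniform boundedness would give
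$$\|hf\|_{H^{1/2}}\lesssim(\|h\|_\infty+\|h\|_{H^{1/2}})\|f\|_{H^{1/2}} .$$
Let $h_\varepsilon$ be a fixed bump rescaled to width $\varepsilon$ about $1/2$. Both of its norms are $\asymp1$. Since points have zero $H^{1/2}$ capacity, there are functions $f_\varepsilon$ equal to $1$ on its support with $\|f_\varepsilon\|_{H^{1/2}}\to0$. As $h_\varepsilon f_\varepsilon=h_\varepsilon$, this contradicts the displayed inequality.

Adding a constant, take such an $h$ to be positive. Consider the Gauss–Markov kernels with $q_1=q_2=1$, $\alpha_1=1$ and $\alpha_2=h$. Then $\eta-2\log h$ is Lipschitz, so $D^0_{\rm logHS}<\infty$ by Theorem 3. Here $p_*=1/2$. By (9), the ranges of $C_1^{1/4}$ and $C_2^{1/4}$ are $H^{1/2}$ and $hH^{1/2}$. They differ, so the measures at $p_*$ are singular. ∎
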